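# A Short Convergence Proof for Bayesian Optimization with Dynamic Mean Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can use an expert's guess about the optimum by placing it in the Gaussian process mean and letting its weight decay. Qu et al. (2026) introduced this method, `DynMeanBO`, and stated that it keeps the classical convergence rate of Expected Improvement (EI). Their argument compares two algorithms, imposes a growth condition on the acquisition function, and then invokes the convergence theorem of Bull (2011). We give a direct proof that needs none of these steps. Two of the queries must lie close together, and one chain of inequalities at the later query gives the rate. We also give a self-contained proof of the companion bound for the Upper Confidence Bound (UCB) rule. The original proofs rely on a stability estimate for the expert prior. We need only a weaker form of it, which we verify for every smooth prior, and we show by counterexample that it cannot simply be dropped.

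## 1 Introduction

When each evaluation of an objective is expensive, an optimizer should use whatever is known in advance. BO (Jones et al., 1998) expresses such knowledge through a Gaussian process (GP), and prior-informed variants also accept an expert's belief about where the optimum lies (Hvarfner et al., 2022). Because the expert may be wrong, these variants need a guarantee that the belief does not spoil convergence.

For `DynMeanBO`, the main guarantee is Theorem 1 of Qu et al. (2026). With a Matérn kernel of smoothness $\nu$ in dimension $d$, it bounds the worst-case loss of EI by $O(n^{-(\nu\wedge1)/d}(\log n)^\beta)$. The proof is a perturbation argument built on Bull's theorem for standard EI, so a reader has to check both.

In this paper, we analyze the run of `DynMeanBO` itself. A query that lands near an earlier one has small posterior variance, and it cannot improve much on the best value so far. Its expected improvement is therefore small. That query maximized expected improvement, and the expected improvement at the true optimum is at least a constant fraction of the regret. Hence the regret is small.

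The contributions are as follows:

- We prove the EI rate, with the same exponent and logarithmic factor, from one application of the pigeonhole principle. No convergence theorem is cited. The bound holds for every initial design and every way of breaking ties.
- We prove the UCB bound from the same error decomposition. For the decay schedule of `DynMeanBO`, it holds for every bounded expert prior.
- We make the hypothesis on the expert prior explicit. The original proofs deduce a stability estimate from boundedness alone. We cover every case in which that estimate holds, and we show that both statements are false in their widest reading, with only boundedness assumed.

## 2 Background

**Notations.** The set $\mathcal X\subset\mathbb R^d$ is compact. The kernel $k$ is fixed and continuous, with $k_x=k(x,\cdot)$ and $\kappa=\max_x k(x,x)>0$. Its reproducing kernel Hilbert space on $\mathcal X$ is $\mathcal H_k$, with norm $\|\cdot\|$, so $h(x)=\langle h,k_x\rangle$ for $h\in\mathcal H_k$. We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$, and $Z$ for a standard normal variable.

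### 2.1 Bayesian Optimization

We seek a maximizer $x^*$ of $f\in\mathcal H_k$ from observations $y_i=f(x_i)+\varepsilon_i$. The first $N_0\ge1$ queries are arbitrary, which covers the mixed initialization of `DynMeanBO`. For $n\ge N_0$, the query $x_{n+1}$ is any maximizer of an acquisition function $\alpha_n$. As in the definition of the algorithm, a maximizer is assumed to exist. We put $f_n^*=\max_{i\le n}f(x_i)$.

### 2.2 Gaussian Process

Let $\mathbf K_n=[k(x_i,x_j)]_{i,j\le n}$ and $\mathbf k_n(x)=[k(x_i,x)]_{i\le n}$. Define the prediction weights and the prediction operator by

$$\mathbf w=\mathbf w_n(x)=(\mathbf K_n+\sigma^2\mathbf I)^{-1}\mathbf k_n(x),\qquad P_nh(x)=\sum_{i\le n}w_i\,h(x_i).$$

Under a prior mean $m_n$, the posterior mean and variance are

$$\mu_n(x)=m_n(x)+P_n(f-m_n)(x)+\mathbf w^\top\boldsymbol\varepsilon,\qquad s_n^2(x)=k(x,x)-\mathbf w^\top\mathbf k_n(x),\tag{1}$$

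where $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. When $\sigma=0$, repeated queries are counted once in these formulas.

The Matérn kernel of smoothness $\nu>0$ is

$$k(x,x')=\int_{\mathbb R^d}\cos\big(\omega\cdot(x-x')\big)S(\omega)\,d\omega,\qquad S(\omega)=c\,(a^2+|\omega|^2)^{-\nu-d/2},\tag{2}$$

with $a,c>0$. Its Gram matrices at distinct points are invertible. The space $\mathcal H_k$ consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ (Bull, 2011, Lemmas 1 and 2). In particular, it contains every function that is smooth on a neighborhood of $\mathcal X$.

### 2.3 Acquisition Function

We consider EI with exact observations and UCB with noisy observations:

$$\alpha_n^{\rm EI}(x)=\mathbb E\big(\mu_n(x)+s_n(x)Z-f_n^*\big)_+,\qquad \alpha_n^{\rm UCB}(x)=\mu_n(x)+\beta_{n+1}^{1/2}s_n(x).$$

The expectation is over $Z$ only. We never use the closed form of EI.

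### 2.4 Expert Prior

The expert supplies a distribution $\pi$ for the location of $x^*$. Rescaling and shifting $\pi$ gives a bounded function $m_{\rm prior}$, and `DynMeanBO` uses the mean

$$m_n=\gamma_n m_{\rm prior}+(1-\gamma_n)\mu_0,\qquad \gamma_n=e^{-\lambda(n-N_0)},\quad\lambda>0.\tag{3}$$

We take the baseline mean $\mu_0$ in $\mathcal H_k$. This is the condition under which the classical results used by Qu et al. apply to $f-\mu_0$. It includes the zero mean and, for Matérn kernels, all constants.

## 3 Related Work

The closest idea to ours is in Vazquez & Bect (2010, Lemma 9 of the arXiv version). They follow a convergent subsequence of queries, along which both the posterior variance and the predicted improvement vanish. They conclude that the queries are dense, but obtain no rate. Our proof is a quantitative form of their observation.

Bull (2011) obtained the rate for standard EI. His proof counts the rounds with large posterior variance by a covering argument. It separately counts the rounds with large improvement, and selects a round outside both sets. It also derives two-sided estimates for EI from its closed form. We keep his comparison of EI at the optimum with EI at the query, and his bound on the variance by the distance to an earlier query. Vazquez & Petit (2026) proved the faster, optimal rate $n^{-\nu/d}$ for a fixed prior. We know their work through the accounts of Liu (2027) and Wang et al. (2026), according to which it rests on Kolmogorov-width estimates. We do not pursue that rate here.

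Among prior-informed methods, $\pi$`BO` (Hvarfner et al., 2022) multiplies EI by a fading weight and builds its guarantee on Bull's analysis. Qu et al. (2026) instead bound the change in the posterior mean, then in EI, then in the maximizer of EI, and finally in the loss. The third step assumes a uniform growth condition around the maximizer. The fourth would need a further argument, since the two algorithms hold different data once their queries differ.

Our other tools are standard. Identity (4) below is the variational description of kriging. Optimism with constant probability is familiar from Thompson sampling (Chowdhury & Gopalan, 2017; Wang et al., 2026). The $\sqrt n$ estimate in (7) appears in the analysis of misspecified GP bandits (Bogunovic & Krause, 2021). For UCB, we reproduce the method of mixtures (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017; Whitehouse et al., 2023) and the regret summation of Srinivas et al. (2010). Yarotsky (2013) gave examples where EI fails for a different reason, namely an analytic kernel.

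The simplification in this paper is that a single close pair of queries already yields the full rate. This removes both of Bull's counts, his analysis of the EI formula, and the entire comparison between algorithms. Taking $m_{\rm prior}=\mu_0$ also gives a shorter proof for standard EI with a known mean.

## 4 Methodology

Section 4.1 records one identity for the posterior variance. Section 4.2 isolates the effect of the expert prior, and Section 4.3 states the guarantees.

### 4.1 The Posterior Variance as a Minimum

The quadratic function

$$\Big\|k_x-\sum_i v_ik_{x_i}\Big\|^2+\sigma^2|\mathbf v|^2=k(x,x)-2\mathbf v^\top\mathbf k_n(x)+\mathbf v^\top(\mathbf K_n+\sigma^2\mathbf I)\mathbf v$$

is minimized at $\mathbf v=\mathbf w$. Therefore

$$s_n^2(x)=\min_{\mathbf v}\Big\{\Big\|k_x-\sum_i v_ik_{x_i}\Big\|^2+\sigma^2|\mathbf v|^2\Big\}.\tag{4}$$

For $h\in\mathcal H_k$ and $i\le n$, it follows that

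$$|h(x)-P_nh(x)|\le\|h\|\,s_n(x),\qquad s_n(x)\le\|k_x-k_{x_i}\|+\sigma,\qquad \sigma|\mathbf w|\le s_n(x)\le\sqrt\kappa.\tag{5}$$

The first bound is Cauchy–Schwarz for $\langle h,k_x-\sum_i w_ik_{x_i}\rangle$. The others come from taking $\mathbf v$ to be the $i$th unit vector, $\mathbf w$, and $\mathbf 0$.

### 4.2 Effect of the Decaying Mean Function

Put

$$g=m_{\rm prior}-\mu_0,\qquad \Lambda_n=\sup_{x\in\mathcal X}|g(x)-P_ng(x)|.$$

Thus $\Lambda_n$ is the error of predicting $g$ from its values at the queries. By (1),

$$f-\mu_n=(I-P_n)(f-\mu_0)-\gamma_n(I-P_n)g-\mathbf w^\top\boldsymbol\varepsilon,$$

so (5) gives

$$|f(x)-\mu_n(x)|\le\|f-\mu_0\|\,s_n(x)+\gamma_n\Lambda_n+|\mathbf w^\top\boldsymbol\varepsilon|.\tag{6}$$

Using (5) again, together with $\sum_i|w_i|\le\sqrt n\,|\mathbf w|$, we have for every design

$$\Lambda_n\le\sqrt\kappa\,\|g\|\quad\text{if }m_{\rm prior}\in\mathcal H_k,\qquad\qquad \Lambda_n\le\Big(1+\frac{\sqrt{n\kappa}}{\sigma}\Big)\sup|g|\quad\text{if }\sigma>0.\tag{7}$$

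Both proofs of Qu et al. begin by asserting that the expert prior changes the posterior mean by $O(\gamma_n)$ in supremum norm. This assertion is exactly the stability estimate $\Lambda_n=O(1)$.

### 4.3 Theoretical Analysis

The proofs of the two theorems are in Appendices A and B.

**Convergence under EI.** We work in Bull's noiseless setting, which Qu et al. adopt, so $\varepsilon_i=0$ and $\sigma=0$. The loss is

$$\mathcal L_n=\sup_{\|f\|\le R}\mathbb E\,[f(x^*)-f_n^*].$$

Let $\beta=1/2$ if $\nu=1$, and $\beta=0$ otherwise. This is the exponent that Bull obtains for Matérn kernels and that Qu et al. inherit.

**Theorem 1 (EI).** *Let $k$ be a Matérn kernel and let $m_{\rm prior}$ be bounded. There is a constant $C$, depending only on $\mathcal X$, $k$, $R$ and $\|\mu_0\|$, such that every run of `DynMeanBO` under EI with $\|f\|\le R$ satisfies, for all $n>2N_0$,*

$$f(x^*)-f_n^*\le C\Big(n^{-(\nu\wedge1)/d}(\log n)^\beta+\max_{n/2<t<n}\gamma_t\Lambda_t\Big).\tag{8}$$

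*In particular,*

$$\mathcal L_n=O\big(n^{-(\nu\wedge1)/d}(\log n)^\beta\big)$$

*whenever $m_{\rm prior}\in\mathcal H_k$, and more generally whenever $\Lambda_n$ is bounded by a polynomial in $n$, uniformly over runs.*

The first case contains all Gaussian and Gaussian-mixture expert priors, however badly they are placed. The second contains every case in which the estimate used by Qu et al. is valid.

We do not claim the rate for every bounded prior under exact interpolation, because that claim is false (Proposition 1 in Appendix C). The rate does hold for every bounded prior if a vanishing jitter is added to the Gram matrix, as the remark in Appendix A shows.

**Convergence under UCB.** Now let $\sigma>0$, and let each $\varepsilon_n$ be $\sigma$-sub-Gaussian given the past and $x_n$. Define

$$R_N=\sum_{n=1}^N\big(f(x^*)-f(x_n)\big),\qquad G_N=\max_{x_1,\dots,x_N}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_N).$$

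Here we allow any deterministic weights $\gamma_n\ge0$ in (3).

**Theorem 2 (UCB).** *Let $\delta\in(0,1)$, $\|f\|^2\le B$ and $\beta_n=2B+300G_n\log^3(n/\delta)$, and let $m_{\rm prior}$ be bounded. Suppose that at least one of the following holds:*

*(a) $\sum_n\gamma_n<\infty$, as for the schedule (3);*

*(b) $\Lambda_n=O(1)$ uniformly over runs, as for $m_{\rm prior}\in\mathcal H_k$.*

*Then there are constants $C_1,C_2$, independent of $N$, such that*

$$\Pr\Big\{R_N\le C_1\sqrt{N\beta_NG_N}+C_2\sum_{n=1}^N\gamma_n\ \text{ for all }N\ge1\Big\}\ge1-\delta.$$

*In case (a), $R_N=O(\sqrt{N\beta_NG_N})$ on this event.*

If neither condition holds, the regret can be linear even though $\gamma_n\to0$ (Proposition 2 in Appendix C).

## 5 Conclusion

The EI guarantee for `DynMeanBO` follows from one close pair of queries, and the expert prior enters only through the additive term $\gamma_n\Lambda_n$. The same term accounts for the prior under UCB.

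Our counterexample for EI uses a disconnected search space. We do not know whether boundedness of the prior suffices for exact interpolation on a box.

## A Proof of Theorem 1

*Proof.* Let $Q=R+\|\mu_0\|$ and $p=\Pr(Z\ge Q)>0$.

**Two queries are close.** Enclose $\mathcal X$ in a cube, and cut the cube into $\lfloor(n/3)^{1/d}\rfloor^d$ equal subcubes. Their diameter is $h=O(n^{-1/d})$. More than $n/3$ queries have an index in $(n/2,n]$, so two of them share a subcube. Call them $x_i$ and $x_{t+1}$, where $n/2<i\le t<n$, and put $\eta=\|k_{x_{t+1}}-k_{x_i}\|$.

By (2) and $2(1-\cos u)\le\min(4,u^2)$,

$$\eta^2\le\int\min(4,h^2|\omega|^2)\,S(\omega)\,d\omega=O\Big(h^2+h^2\int_1^{1/h}r^{1-2\nu}\,dr+h^{2\nu}\Big)\qquad(h\to0).$$

Also $\eta\le2\sqrt\kappa$ for every $n$. Hence $\eta=O\big(n^{-(\nu\wedge1)/d}(\log n)^\beta\big)$.

**The later query bounds the regret.** Since $x_i$ has been observed by time $t$, (5) and Cauchy–Schwarz give

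$$s_t(x_{t+1})\le\eta,\qquad f(x_{t+1})-f_t^*\le f(x_{t+1})-f(x_i)\le R\eta.$$

Put $\Delta=\gamma_t\Lambda_t$. By (6), $|f-\mu_t|\le Qs_t+\Delta$ on $\mathcal X$. Therefore

$$p\,\big(f(x^*)-f_t^*-\Delta\big)\ \le\ \alpha_t^{\rm EI}(x^*)\ \le\ \alpha_t^{\rm EI}(x_{t+1})\ \le\ (R+Q+1)\,\eta+\Delta.\tag{9}$$

The first inequality holds because $\mu_t(x^*)+s_t(x^*)Z\ge f(x^*)-\Delta$ on the event $\{Z\ge Q\}$. The second holds because $t>N_0$, so $x_{t+1}$ maximizes EI. The third holds because the integrand at $x_{t+1}$ is at most $(R+Q+|Z|)\eta+\Delta$, and $\mathbb E|Z|\le1$.

Since $f_n^*\ge f_t^*$, inequality (9) gives (8). If $\Lambda_t$ is polynomially bounded, the last term of (8) is exponentially small in $n$, and the bound on $\mathcal L_n$ follows. By (7), this applies whenever $m_{\rm prior}\in\mathcal H_k$. ∎

**Remark (arbitrary bounded priors).** Suppose that the observations are exact, but (1) is computed at time $t$ with $\sigma=1/t$. Then (5) gives $s_t(x_{t+1})\le\eta+2/n$, so (9) holds with $\eta+2/n$ in place of $\eta$. By (7), $\Lambda_t=O(t^{3/2})$. The same rate therefore holds for every bounded $m_{\rm prior}$.

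## B Proof of Theorem 2

*Proof.* **The noise term.** Let $F\sim\mathcal{GP}(0,k)$ be an auxiliary, jointly measurable process, independent of the run. For each fixed $F$, sub-Gaussianity makes

$$\exp\Big(\sigma^{-2}\sum_{i\le n}\big(\varepsilon_iF(x_i)-\tfrac12F(x_i)^2\big)\Big)$$

a nonnegative supermartingale that starts at $1$. The same is true of its average over $F$. This average is a Gaussian integral, equal to

$$\det(\mathbf I+\sigma^{-2}\mathbf K_n)^{-1/2}\exp\big(\tfrac12\mathbf b^\top\boldsymbol\Sigma\mathbf b\big),\qquad \mathbf b=\sigma^{-2}\boldsymbol\varepsilon,\quad\boldsymbol\Sigma=\sigma^2\mathbf K_n(\mathbf K_n+\sigma^2\mathbf I)^{-1}.$$

By Ville's inequality, such a supermartingale stays below $1/\delta$ for all $n$ with probability at least $1-\delta$. We work on this event.

The posterior covariance matrix of the GP at $(x,x_1,\dots,x_n)$ has diagonal blocks $s_n^2(x)$ and $\boldsymbol\Sigma$, and off-diagonal block $\sigma^2\mathbf w$. Cauchy–Schwarz for this positive semidefinite matrix gives

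$$|\mathbf w^\top\boldsymbol\varepsilon|=|\sigma^2\mathbf w^\top\mathbf b|\le s_n(x)\sqrt{\mathbf b^\top\boldsymbol\Sigma\mathbf b}\le s_n(x)\sqrt{2G_n+2\log(1/\delta)}.$$

**One round.** Since $G_{n+1}\ge G_n\ge G_1>0$, there is a deterministic $n_1\ge N_0$ such that

$$\sqrt B+\|\mu_0\|+\sqrt{2G_n+2\log(1/\delta)}\le\beta_{n+1}^{1/2}\qquad(n\ge n_1).$$

For these $n$, (6) gives $|f-\mu_n|\le\beta_{n+1}^{1/2}s_n+\gamma_n\Lambda_n$. Combining this with $\alpha_n^{\rm UCB}(x^*)\le\alpha_n^{\rm UCB}(x_{n+1})$, we obtain

$$f(x^*)-f(x_{n+1})\le2\beta_{n+1}^{1/2}s_n(x_{n+1})+2\gamma_n\Lambda_n.$$

**Summation.** Put $s_0^2(x)=k(x,x)$. Successive Schur complements give

$$\det(\mathbf I+\sigma^{-2}\mathbf K_N)=\prod_{n=0}^{N-1}\big(1+\sigma^{-2}s_n^2(x_{n+1})\big).$$

By concavity of the logarithm and $s_n^2\le\kappa$,

$$\sum_{n=0}^{N-1}s_n^2(x_{n+1})\le C_0G_N,\qquad C_0=\frac{2\kappa}{\log(1+\kappa/\sigma^2)}.$$

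Each of the first $n_1$ rounds costs at most $2\sqrt{B\kappa}$. Since $\beta_n$ is increasing, Cauchy–Schwarz yields

$$R_N\le2n_1\sqrt{B\kappa}+2\sqrt{C_0N\beta_NG_N}+2\sum_{N_0\le n<N}\gamma_n\Lambda_n.$$

In case (b), the last term is at most $C_2\sum_{n\le N}\gamma_n$. In case (a), it is $O(\sqrt N)$ by (7). Because $\beta_NG_N\ge\beta_1G_1>0$, the constant term and any $O(\sqrt N)$ term are absorbed into $C_1\sqrt{N\beta_NG_N}$. ∎

## C Boundedness of the Expert Prior Is Not Sufficient

This appendix explains the hypotheses of the two theorems. It is not used in their proofs. In both examples, the prior attracts queries toward a point where it is very steep, and its extrapolation from those queries grows faster than $\gamma_n$ decays.

### C.1 Expected Improvement

**Proposition 1.** *Let $k(x,x')=(1+|x-x'|)e^{-|x-x'|}$, a Matérn kernel with $\nu=3/2$. Let $\sigma=0$, $\mu_0=0$ and $\lambda>0$. Take the initial design $\{-2,0\}$, the first two unscrambled Sobol points of $[-2,2]$. There are a compact set $\mathcal X\subset[-2,2]$ with nonempty interior and a probability mass function $\pi$, continuous on $\mathcal X$, such that `DynMeanBO` under EI with $m_{\rm prior}=\pi$ has $\inf_n\mathcal L_n>0$ for every $R>0$.*

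*Proof.* For a finite set $D$ with $0\in D\subset[-2,1)$, let $P_D$, $k_D$ and $s_D$ be the prediction operator, posterior covariance and posterior standard deviation for the design $D$. We regard them as defined on all of $\mathbb R$.

**A nonzero derivative.** Fix $z\in[1,2]$, and write

$$u=k_D(\cdot,z)=k_z-\sum_{b\in D}c_bk_b.$$

We claim that $u'(0)\ne0$. The function $u$ is $C^2$, vanishes on $D$, and satisfies $u''''=2u''-u$ off $D\cup\{z\}$. Hence $W=u'u''-uu'''+2uu'$ extends continuously across $D$, tends to $0$ at $-\infty$, and satisfies

$$W'=(u'')^2+2(u')^2+u^2.$$

Suppose that $u'(0)=0$. Then $W(0)=0$, so $u$ vanishes on $(-\infty,0]$.

Whenever $u$ vanishes up to a point $b\in D$ and $b'$ is the next point of $D$, the function $u$ on $[b,b']$ is a multiple of $y\cosh y-\sinh y$, where $y=x-b$. This expression is positive for $y>0$, so $u(b')=0$ forces $u$ to vanish up to $b'$. Thus $u$ vanishes up to $q=\max D$.

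The third derivative of $k_b$ jumps at $b$ and nowhere else, so $c_b=0$ for $b<q$. It follows that $(1+z-x)e^{-z}=c_q(1+q-x)e^{-q}$ for all $x\le q$. This is impossible because $z\ne q$, and the claim is proved.

The number $u'(0)$ depends continuously on $z$, and $u''$ is bounded uniformly in $z\in[1,2]$. Hence there is $c>0$ such that, for all sufficiently small $a$ on a suitable side of $0$,

$$k_D(a,z)\ge c|a|\qquad\text{for all }z\in[1,2].\tag{10}$$

**Construction.** We choose points $a_1,a_2,\dots$ inductively. Put $D_j=\{-2,0,a_1,\dots,a_j\}$ and $\pi(a_j)=2^{-j}$, with $\pi=0$ elsewhere. For $v\ge0$, define

$$E_j(x,v)=\mathbb E\Big(e^{-\lambda j}\big(v-P_{D_j}\pi(x)\big)+s_{D_j}(x)Z\Big)_+,\qquad\tau_j=2^{-j}e^{-\lambda j}.$$

The function $E_j$ is determined by $a_1,\dots,a_j$. If the first $j+2$ queries form $D_j$ and all observations are zero, then EI at $x$ equals $E_j(x,\pi(x))$.

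Both $P_{D_j}\pi$ and $s_{D_j}$ are continuous and vanish at $0$. So there is a neighborhood $U_j$ of $0$ such that

$$|E_j(x,v)-e^{-\lambda j}v|<0.1\,\tau_j\qquad(x\in U_j,\ v\ge0).\tag{11}$$

For $j\ge1$, choose $a_j\in(U_0\cap\dots\cap U_{j-1})\setminus D_{j-1}$ with $|a_j|<2^{-j}$ and

$$\sup_{z\in[1,2]}E_j(z,0)\le0.4\,\tau_j.\tag{12}$$

To see that this is possible, put $D=D_{j-1}$ and use the one-point update formula

$$P_{D_j}\pi(z)=P_D\pi(z)+\big(2^{-j}-P_D\pi(a_j)\big)\frac{k_D(a_j,z)}{s_D^2(a_j)}.$$

Here $0<s_D^2(a_j)\le\|k_{a_j}-k_0\|^2\le a_j^2$, and $P_D\pi(a_j)\to0$ as $a_j\to0$. By (10), $P_{D_j}\pi(z)\to+\infty$ uniformly on $[1,2]$ as $a_j\to0$ from the suitable side. Since $s_{D_j}\le1$, this gives (12). Inequality (12) also holds for $j=0$, because $P_{D_0}\pi=0$ and $\mathbb EZ_+<0.4$.

**The run.** Let $\mathcal X=\{-2,0\}\cup\{a_j:j\ge1\}\cup[1,2]$. This set is compact, and $\pi$ is continuous on it. Let $f\ge0$ be a nonzero smooth function supported in $[1,2]$, scaled so that $\|f\|\le R$.

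Suppose that the first $j+2$ queries form $D_j$. By (11), EI exceeds $0.4\,\tau_j$ at $a_{j+1}$ and is below $0.35\,\tau_j$ at every later $a_i$. It is zero on $D_j$, and by (12) it is at most $0.4\,\tau_j$ on $[1,2]$. The next query is therefore $a_{j+1}$. By induction, every observation is zero, and $\mathcal L_n\ge\max f>0$ for all $n$. ∎

### C.2 Upper Confidence Bound

**Proposition 2.** *Let $\mathcal X=[0,1]$, $k(x,x')=xx'$, $f(x)=x$, $B=1$, $\sigma^2=1/3$, $\varepsilon_n=0$ and $\mu_0=0$. Take $N_0=1$, $x_1=1$, $\gamma_n=n^{-1/16}$ and $m_{\rm prior}(x)=2M\sqrt x$. For each $\delta\in(0,1)$ and all sufficiently large $M$, UCB with the parameters of Theorem 2 has $R_N/N\to1$, whereas $\sqrt{N\beta_NG_N}+\sum_{n\le N}\gamma_n=o(N)$.*

*Proof.* Here $G_n=\frac12\log(1+3n)$, which gives the last assertion. It also lets us take $M$ so large that $1+\beta_{n+1}^{1/2}\le Mn^{1/16}/4$ for all $n\ge1$.

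Put $V_n=\sigma^2+\sum_{i\le n}x_i^2$ and $\theta_n=2V_n^{-1}\sum_{i\le n}x_i^{3/2}$. Then $w_i=xx_i/V_n$ and $s_n(x)=\sigma x/\sqrt{V_n}$. Hence

$$\alpha_n^{\rm UCB}(x)=M\gamma_n\big(2\sqrt x-\theta_n'x\big),\qquad \theta_n'=\theta_n-\frac{1-\sigma^2/V_n+\sigma\sqrt{\beta_{n+1}/V_n}}{M\gamma_n}.$$

By the choice of $M$, we have $\theta_n-n^{1/8}/4\le\theta_n'\le\theta_n$. We show by induction that

$$\theta_n\ge\tfrac32,\qquad n\theta_n^{-4}\le V_n\le\theta_n^4.\tag{13}$$

This holds for $n=1$, where $\theta_1=3/2$ and $V_1=4/3$.

If (13) holds at $n$, then $\theta_n\ge n^{1/8}$. Thus $\theta_n'\ge\frac34\theta_n>1$, and $x_{n+1}=(\theta_n')^{-2}$. Put $u=x_{n+1}^2/V_{n+1}$, which is at most $1/2$. Then

$$\theta_{n+1}=(1-u)\theta_n+2u\theta_n'\ge(1+u/2)\,\theta_n,\qquad V_{n+1}=\frac{V_n}{1-u}\le(1+2u)\,\theta_n^4\le\theta_{n+1}^4.$$

Also $V_{n+1}\ge V_n+\theta_n^{-4}\ge(n+1)\theta_{n+1}^{-4}$, which completes the induction.

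Consequently $x_{n+1}\le\frac{16}{9}n^{-1/4}\to0$. Since $x^*=1$, we obtain $R_N/N\to1$. ∎
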